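\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\GH}{\cG_{\cH}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\al}{\alpha}
\newcommand{\alhat}{\widehat{\alpha}}
\newcommand{\eps}{\varepsilon}
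\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\phi}{\varphi}

\title{Sharp Error Bounds for Learning with\\ Unbounded Vector-Valued Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lanthaler and Nelsen bounded the error of vector-valued random feature (RF) ridge regression for bounded features, a bounded target, and subexponential noise. This paper proves a stronger bound for the same estimator under second moment conditions alone. The features enter through one quantity: the part of their second moment carried by the top $1/\min(M,N)$ fraction of their distribution, where $M$ counts features and $N$ counts samples. For the square loss, a minimax lower bound shows that this quantity is the right one for every law of the feature norm. In particular, $M\simeq\sqrt N$ features guarantee a squared error of order $1/\sqrt N$ if and only if the features are bounded. The upper bound also covers white noise, $p$-th power losses with $1\le p\le2$, and smooth convex losses on separable Banach spaces. Its proof replaces uniform convergence by a short argument that counts disjoint events.
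\end{abstract}

\section{Introduction}
A random feature model (RFM) learns a map $\cG\colon\cX\to\cY$ by drawing $M$ random maps $\phi(\,\cdot\,;\theta_m)$ and fitting a linear combination of them to $N$ examples \cite{RR08}. Training is a convex problem in $M$ unknowns whatever the dimension of $\cY$, which makes the method attractive for operator learning.

For Hilbert spaces $\cY$, Lanthaler and Nelsen \cite[Thm.~3.4]{LN} proved that RF ridge regression (RF-RR) with penalty $\lambda$ has squared error $O(\lambda)$, plus a misspecification term, with probability $1-\delta$ when
\begin{equation}\label{eq:LN}
M\gtrsim\lambda^{-1}\log(2/\delta)\quad\text{and}\quad N\gtrsim\lambda^{-2}\log(2/\delta).
\end{equation}
Their theorem assumes $\|\phi\|\le1$. This excludes ReLU-type features with Gaussian weights or inputs, including the features in their own experiment. They list unbounded features and targets, heavy-tailed and white noise, other losses, and fast rates as open directions. We give one theorem that addresses each of these, and we determine the cost of unbounded features up to constants.

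\paragraph{Related work.}
For scalar outputs, Rudi and Rosasco \cite{RR17} obtained the squared error $1/\sqrt N$ with $\sqrt N\log N$ features, as well as faster rates under capacity conditions. Lipschitz losses are treated in \cite{Bach,Li,RR08}. The closest successors of \cite{LN} are due to Nguyen and M\"ucke \cite{NM} and Wang \cite{Wang}. The former prove capacity-dependent rates for spectral methods with operator-valued kernels. The latter treats rough targets and heavy-tailed noise for scalar outputs; see \cite{MMMG} for heavy-tailed noise with exact kernels. Both \cite{NM} and \cite{Wang} require the square loss and bounded features, and both have a factor $\log N$ in the feature count. Unbounded features have been analyzed under hypercontractivity and spectral assumptions \cite{MMM}. Approximation by RFMs in Banach spaces is studied in \cite{NS}, and noiseless kernel regression in \cite{LPW}.

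Our proof uses several earlier ideas. The plan of first bounding a regularized empirical risk, and the truncation of the coefficient function, come from \cite{LN}. Self-bounding of smooth losses and leave-one-out exchangeability give bounds in expectation in \cite{MR,SST}. Bounding a $k$-th moment by counting $k$-subsets of an enlarged sample is familiar from scenario optimization \cite{CG}. Nguyen-Cung and Nguyen \cite{NN} use independent random thresholds to remove a logarithm from bounds for uniformly stable algorithms. Uniform stability is unavailable in our setting, and we use thresholds with a multiplicative margin instead.

\paragraph{Contributions.}
Table~\ref{tab} compares our results with earlier ones.
\begin{enumerate}
\item[(C1)] We prove an error bound for square-integrable features and convex losses with H\"older-type smoothness (Thm.~\ref{thm:main}). Up to absolute constants it contains \cite[Thm.~3.4]{LN}. For noiseless data it lowers the sample requirement in \eqref{eq:LN} from $\lambda^{-2}$ to $\lambda^{-1}$ (Cor.~\ref{cor:bdd}).
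\item[(C2)] For the square loss, noise level $\sigma$, and every law of $\|\phi\|^2$ with mean one, we show that the minimax error at fixed confidence is of order $T(1/M)+T(1/N)+\sigma/\sqrt N$. Here $T$ is the tail function \eqref{eq:T} (Thms.~\ref{thm:well} and~\ref{thm:lower}).
\item[(C3)] We deduce consistency and capacity-dependent rates without boundedness assumptions (Thms.~\ref{thm:cons} and~\ref{thm:rates}).
\end{enumerate}

\paragraph{Outline.}
Sect.~\ref{sec:prelim} defines the estimator, Sect.~\ref{sec:main} states the results, and Sect.~\ref{sec:proof} lays out the proof of the main theorem. Sect.~\ref{sec:conc} discusses what remains open. All proofs are completed in the supplementary material (\textbf{SM}).

\begin{table}[ht]
\caption{Conditions for squared error $O(1/\sqrt N)$ with the square loss and a well-specified target, and the scope of each analysis.}\label{tab}
\centering\small
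\begin{tabular}{lllll}
\toprule
Paper & Features & Outputs, loss & Noise & Condition\\
\midrule
\cite{RR17} & bounded & $\R$, square & subexponential & $M\gtrsim\sqrt N\log N$\\
\cite{LN} & bounded & Hilbert, square & subexponential & $M\gtrsim\sqrt N$\\
\cite{NM} & bounded & Hilbert, square & subexponential & $M\gtrsim\sqrt N\log N$\\
\cite{Wang} & bounded & $\R$, square & finite moments & $M\gtrsim\sqrt N\log N$\\
\textbf{This work} & $L^2$ & Banach, smooth convex & $L^2$ or white & $T(1/(M\wedge N))\lesssim1/\sqrt N$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The input space $\cX$ is Polish with input law $\nu$, and $\cY$ is a real separable Banach space. Feature parameters have law $\mu$ on $\Theta$. We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. Constants hidden in $\lesssim$ and $\simeq$ are absolute unless a parameter is declared fixed.

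For an integrable random variable $Y\ge0$, let $Y^*$ be the nonincreasing function on $(0,1)$ with the same law as $Y$, extended by zero to $[1,\infty)$. Its \emph{superquantile} at level $\eps>0$ is \cite{RU}
\begin{equation}\label{eq:Q}
\Q_\eps[Y]=\frac1\eps\int_0^\eps Y^*(x)\,dx=\min_{a\ge0}\Bigl\{a+\frac1\eps\E(Y-a)_+\Bigr\}.
\end{equation}
It is exceeded by $Y$ with probability at most $\eps$.

\paragraph{Random features and reproducing kernel Hilbert spaces.}
Given $\phi\colon\cX\times\Theta\to\cY$ and iid $\theta_1,\dots,\theta_M\sim\mu$, the RFM and its coefficient norm are
\[
\Phi(u;\al)=\frac1M\sum_{m=1}^M\al_m\phi(u;\theta_m),\qquad\|\al\|_M^2=\frac1M\sum_{m=1}^M\al_m^2 .
\]
Inner products and adjoints on $\R^M$ always refer to $\|\cdot\|_M$. The reproducing kernel Hilbert space $\cH$ consists of the maps $\E_\theta[\al(\theta)\phi(\,\cdot\,;\theta)]$ with $\al\in L^2_\mu$. The norm of such a map is the least $L^2_\mu$ norm of a representing $\al$. For Hilbert $\cY$, we write $\cK=\E_\theta[\phi(\,\cdot\,;\theta)\otimes\phi(\,\cdot\,;\theta)]$ for the kernel integral operator on $L^2_\nu(\cX;\cY)$ and $\cN(\lambda)=\tr(\cK(\cK+\lambda)^{-1})$ for the effective dimension.

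\paragraph{Random feature ridge regression.}
Let $(u_n,y_n)$, $n\le N$, be iid copies of $(u,y)$ with $u\sim\nu$, independent of the features. For a convex loss $\ell$ and $\lambda>0$, the trained coefficients are
\begin{equation}\label{eq:est}
\alhat=\operatorname*{arg\,min}_{\al\in\R^M}\ \frac1N\sum_{n=1}^N\ell\bigl(y_n,\Phi(u_n;\al)\bigr)+\lambda\|\al\|_M^2,
\end{equation}
and $\widehat\Phi=\Phi(\,\cdot\,;\alhat)$. By the \emph{square loss} we mean $\ell(y,v)=\|y-v\|^2$ on a Hilbert space, for which \eqref{eq:est} is RF-RR. The estimator does not clip or discard any feature or sample.

\section{Main results}\label{sec:main}
We state the assumptions, then the general bound and its optimality, and finally its consequences for misspecified targets.

\subsection{Assumptions}

\begin{assumption}[Random feature regularity]\label{ass:rf}
The map $\phi$ is measurable, and $X=\|\phi(u;\theta)\|^2$ with $(u,\theta)\sim\nu\otimes\mu$ satisfies $0<\E X<\infty$.
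\end{assumption}
The \emph{tail function} of the features is
\begin{equation}\label{eq:T}
T(\eps)=\int_0^\eps X^*(x)\,dx .
\end{equation}
It is concave and tends to zero as $\eps\to0$. Moreover, $T(\eps)=O(\eps)$ exactly when $X$ is essentially bounded.

\begin{assumption}[Loss]\label{ass:loss}
The loss $\ell$ is real-valued, measurable, and convex in its second argument. For some $p\in[1,2]$,
\begin{equation}\label{eq:smooth}
\ell(y,v+h)+\ell(y,v-h)-2\ell(y,v)\le2\|h\|^p\quad\text{for all }y\text{ and all }v,h\in\cY .
\end{equation}
If $p<2$, then $\cY$ is a Hilbert space.
\end{assumption}
On a Hilbert space this covers $\|y-v\|^p$ and all convex $1$-Lipschitz losses. With $p=2$ it covers $\|y-v\|_{L^q}^2/(q-1)$ for $2\le q<\infty$ \cite{BCL}, and the multiclass cross-entropy on $(\R^d,\|\cdot\|_\infty)$ for every $d$.

\begin{assumption}[Joint data distribution]\label{ass:data}
There are a measurable map $\cG\colon\cX\to\cY$ and a random functional $\eta=\eta(u,y)\in\cY^*$ such that, with $z=(u,y)$,
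\[
D(z,v):=\ell(y,v)-\ell(y,\cG(u))+2\langle\eta,v-\cG(u)\rangle\ge0\quad\text{for all }v\in\cY .
\]
Conditionally on $u$, every $\langle\eta,v\rangle$ has mean zero. For $\theta\sim\mu$ independent of $z$, the scalar $\zeta=\langle\eta,\phi(u;\theta)\rangle$ satisfies $\E\zeta^2<\infty$.
\end{assumption}
Thus $-2\eta$ is a centered subgradient at $\cG(u)$, which is the first-order condition for $\cG$ to minimize the risk. We measure the error of a map $F$ by its excess risk, written as
\[
\cR(F)=\E\, D(z,F(u)),\qquad\text{with empirical version}\quad\cR_N(F)=\frac1N\sum_{n=1}^ND(z_n,F(u_n)).
\]
For the square loss, $\eta=y-\cG(u)$ and $\cR(F)=\E_u\|\cG(u)-F(u)\|^2$ is the error bounded in \cite{LN}.

\subsection{General error bound}
Fix $\delta\in(0,1)$ and $\GH\in\cH$ with $\cR(\GH)<\infty$. Throughout,
\[
k=\lceil\log(1/\delta)\rceil\quad\text{and}\quad L=M\wedge N .
\]
Let $X_1,\dots,X_L$ be iid copies of $X$. Let $\zeta_n=\langle\eta_n,\phi(u_n;\theta)\rangle$, with a single $\theta\sim\mu$ independent of the data. The features, the noise, and the misspecification enter through three deterministic numbers:
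\begin{align}
\tau&=\min_{a\ge0}\Bigl\{\frac{ak}L+\Q_\delta\Bigl[\frac1L\sum_{i=1}^L(X_i-a)_+\Bigr]\Bigr\},\label{eq:tau}\\
\omega&=\Q_\delta\Bigl[\Bigl(\frac1N\sum_{n=1}^N\zeta_n\Bigr)^2+\frac kN\E[\zeta^2\mid\theta]\Bigr],\qquad\varrho=\Q_\delta\bigl[\cR_N(\GH)\bigr].\label{eq:omega}
\end{align}
Each involves only averages of real random variables and is estimated in Prop.~\ref{prop:size}.

\begin{theorem}[Population error bound]\label{thm:main}
Let Assumptions~\ref{ass:rf}--\ref{ass:data} hold, and let $R>0$ satisfy $R\ge\|\GH\|_\cH$. If
\begin{equation}\label{eq:cond}
\lambda\ge36\,R^{p-2}\tau^{p/2},
\end{equation}
then with probability at least $1-10\delta$,
\begin{equation}\label{eq:main}
\cR(\widehat\Phi)\le C\bigl(\varrho+\lambda R^2+\mathsf n\bigr),
\end{equation}
where $C$ is an absolute constant and the noise term $\mathsf n$ may be chosen as follows.
\begin{enumerate}
\item[(i)] In all cases, $\mathsf n=\omega/\lambda$.
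\item[(ii)] For the square loss, if $\E[\langle\eta,v\rangle^2\mid u]\le\sigma^2\|v\|^2$ for all $v$, then also $\mathsf n=k\sigma^2\cN(\lambda)/(\delta N)$.
\end{enumerate}
\end{theorem}
For $p=2$, condition \eqref{eq:cond} reads $\lambda\ge36\tau$, and letting $R$ decrease shows that $R=\|\GH\|_\cH$ is always allowed.

\begin{proposition}[Size of the three terms]\label{prop:size}
\leavevmode
\begin{enumerate}
\item[(a)] In all cases, $T(k/L)\le\tau\le T(1/L)/\delta$, \ $\omega\le2k\,\E\zeta^2/(\delta N)$, and $\varrho\le\cR(\GH)/\delta$.
\item[(b)] If $X\le1$, then $\tau\le k/L$. If $\E e^X\le2$ and $k\le L$, then $\tau\le(k/L)(2+\log(2L/k))$.
\item[(c)] If $k\le N$ and, conditionally on $\theta$, the subexponential norm of $\zeta$ is at most $\sigma$, then $\omega\lesssim\sigma^2k/N$.
\item[(d)] If $D(z,\GH(u))\le h$ almost surely, then $\varrho\le2\cR(\GH)+hk/N$.
\end{enumerate}
\end{proposition}

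\begin{remark}[White noise]
Let $y=\cG(u)+\eta$, where $\eta$ is Gaussian white noise of intensity $\sigma$ on a Hilbert space, and train with $\ell(y,v)=\|v\|^2-2\langle y,v\rangle$. Then $D(z,v)=\|\cG(u)-v\|^2$. The estimator and the proofs use the noise only through the scalars $\langle\eta_n,\phi(u_n;\theta_m)\rangle$, which are well defined. Both parts of Thm.~\ref{thm:main} therefore hold, with $\E\zeta^2=\sigma^2\E X$.
\end{remark}

\paragraph{Consequences.}
We first return to the setting of \cite[Thm.~3.4]{LN}.

\begin{corollary}[Bounded features]\label{cor:bdd}
Consider the square loss with $\|\phi\|\le1$, subexponential $\|\eta\|$, and $\cG=\GH+\rho$ with $\rho$ bounded. If $\lambda\in(0,1)$ and $M\wedge N\ge36k/\lambda$, then with probability at least $1-10\delta$,
\[
\E_u\|\cG(u)-\widehat\Phi(u)\|^2\lesssim\|\rho\|_{L^2_\nu}^2+\lambda\|\GH\|_\cH^2+\frac kN\|\rho\|_{L^\infty_\nu}^2+\frac k{\lambda N}\|\eta\|_{\psi_1}^2 ,
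\]
where $\|\eta\|_{\psi_1}=\sup_{q\ge1}q^{-1}(\E\|\eta\|^q)^{1/q}$.
\end{corollary}
Taking $N\gtrsim k/\lambda^2$ recovers their bound, without its term $\lambda\|\cG\|_{L^\infty_\nu}^2$. For noiseless data and $\cG\in\cH$, the error is $O(k/M+k/N)$, compared with $O(k/M+\sqrt{k/N})$ in \cite{LN}. For general features and losses, optimizing $\lambda$ gives the following.

\begin{theorem}[Well-specified]\label{thm:well}
In Thm.~\ref{thm:main}, let $\cG=\GH$ and $\lambda=36R^{p-2}\tau^{p/2}+\sqrt\omega/R$. Then $\cR(\widehat\Phi)\lesssim R^p\tau^{p/2}+R\sqrt\omega$ with probability at least $1-10\delta$. For fixed $\delta$, this gives
\begin{equation}\label{eq:well}
\cR(\widehat\Phi)\lesssim R^p\,T\Bigl(\frac1{M\wedge N}\Bigr)^{p/2}+R\sqrt{\frac{\E\zeta^2}N}.
\end{equation}
\end{theorem}

To state the converse, let a \emph{procedure} be any measurable rule that knows $(\phi,\mu,\nu)$, sees the data and $\theta_1,\dots,\theta_M$, and returns an RFM $\widetilde\Phi$ in these features.

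\begin{theorem}[Optimality for every tail]\label{thm:lower}
Fix any law on $[0,\infty)$ with mean one, and let $T$ be its tail function. Let $M,N\ge1$, $0\le\sigma\le\sqrt N$, and $\delta\le1/8$. For every procedure there is a square loss problem with $\cY=\R^2$ in which $X$ has the given law, $\|\cG\|_\cH\le1$, the noise is Gaussian with $\E\|\eta\|^2\le\sigma^2$ and independent of $u$, and
\[
\cR(\widetilde\Phi)\gtrsim T\Bigl(\frac k{M\wedge N}\Bigr)+\frac\sigma{\sqrt N}
\]
with probability at least $\delta$. For the loss $\|y-v\|^p$ and noiseless data, the same holds with the lower bound $T(k/M)^{p/2}$.
\end{theorem}

At fixed confidence, RF-RR is therefore minimax optimal for every law of the feature norm. The worst-case number of features that is necessary and sufficient for squared error $O(1/\sqrt N)$ is as follows, with constants depending on the law.
\begin{center}
\begin{tabular}{lll}
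\toprule
Law of $X=\|\phi\|^2$ & $T(\eps)$ & Features\\
\midrule
bounded & $\eps$ & $\sqrt N$\\
exponential & $\eps\log(e/\eps)$ & $\sqrt N\log N$\\
$\Pr\{X>x\}\simeq x^{-q}$, $q\ge2$ & $\eps^{1-1/q}$ & $N^{q/(2q-2)}$\\
$\Pr\{X>x\}\simeq x^{-q}$, $1<q<2$ & $\eps^{1-1/q}$ & no number suffices\\
\bottomrule
\end{tabular}
\end{center}
In the first two rows, Prop.~\ref{prop:size}(b) shows that the noiseless bound is also optimal in $\delta$. For bounded features and the loss $\|y-v\|^p$, the corresponding count is $N^{1/p}$.

\begin{example}[The Burgers benchmark]
The experiment in \cite[Sect.~5]{LN} uses noiseless data and ELU features with Gaussian $u$ and $\theta$. Since $|\mathrm{ELU}(x)|\le|x|$, these features satisfy $\|\phi(u;\theta)\|\le c\|u\|\|\theta\|$. Hence $\|\phi\|$ is subexponential and $T(1/L)=O(L^{-1}\log^2(2L))$. For fixed $\delta$ and a suitable $\lambda$ of this order, Thm.~\ref{thm:main} bounds the error by a constant times $\inf_{F\in\cH}\{\|\cG-F\|^2_{L^2_\nu}+\lambda\|F\|_\cH^2\}$. We do not estimate this approximation term for the Burgers operator.
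\end{example}

\subsection{Statistical consistency}
Since $T(\eps)\to0$, consistency needs no tail assumption.

\begin{theorem}[Consistency]\label{thm:cons}
Let Assumptions~\ref{ass:rf}--\ref{ass:data} hold with $\inf_{F\in\cH}\cR(F)=0$. Along any sequence of parameters with $\lambda\to0$ and $T(1/L)^{p/2}/\lambda\to0$, we have $\cR(\widehat\Phi)\to0$ in probability.
\end{theorem}

\subsection{Convergence rates}

\begin{theorem}[Fast rates]\label{thm:rates}
In the setting of Thm.~\ref{thm:main}(ii), suppose that $\cG\in\operatorname{Im}(\cK^{r/2})$ and $\cN(\lambda)=O(\lambda^{-\gamma})$, where $r,\gamma\in(0,1]$. Let $\lambda=36\tau+N^{-1/(r+\gamma)}$. For a fixed problem and fixed $\delta$, with probability at least $1-10\delta$,
\[
\E_u\|\cG(u)-\widehat\Phi(u)\|^2\lesssim N^{-r/(r+\gamma)}+T\Bigl(\frac1{M\wedge N}\Bigr)^r .
\]
\end{theorem}
The first term is the rate proved in \cite{NM} for $r+\gamma>1$, bounded features, a bounded target, subexponential noise, and $M\gtrsim N^{1/(r+\gamma)}\log N$. For bounded features, Thm.~\ref{thm:rates} attains it when $r+\gamma\ge1$ and $M\gtrsim N^{1/(r+\gamma)}$. For unbounded features, it attains it whenever $T(1/L)\lesssim N^{-1/(r+\gamma)}$.

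\section{Proof outline for the main theorem}\label{sec:proof}
We bound a regularized empirical risk in Sect.~\ref{sec:emp} and compare it with the population risk in Sect.~\ref{sec:gen}. Two lemmas prepare both steps.

\begin{lemma}[Self-bounding]\label{lem:self}
The function $D(z,\cdot)^{1/p}$ is $3$-Lipschitz. For every $s>0$, the function $(D(z,\cdot)+s^p)^{1/2}$ is $\frac32s^{p/2-1}$-Lipschitz.
\end{lemma}

\begin{lemma}[Tails of averaged features]\label{lem:tail}
Write $X(u,\theta)=\|\phi(u;\theta)\|^2$ and
\[
\chi^2(\theta)=\E_uX(u,\theta),\qquad\chi_N^2(\theta)=\frac1N\sum_nX(u_n,\theta),\qquad\kappa_M^2(u)=\frac1M\sum_mX(u,\theta_m).
\]
Then $\frac kM\Q_{k/M}[\chi^2]\le\tau$. Each of the bounds $\frac kM\Q_{k/M}[\chi_N^2]\le\tau$ and $\frac kN\Q_{k/N}[\kappa_M^2]\le\tau$ holds with probability at least $1-\delta$. Here the superquantiles are taken over the free variable $\theta\sim\mu$ or $u\sim\nu$.
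\end{lemma}

Set $s=R\sqrt\tau>0$, so that \eqref{eq:cond} says $36s^p\le\lambda R^2$. Given the features, define
\[
b(z,\al)=D(z,\Phi(u;\al))+s^p,\qquad\xi(z)=-2\bigl(\langle\eta,\phi(u;\theta_m)\rangle\bigr)_{m\le M}\in\R^M .
\]
Let $B(\al)$ and $B_N(\al)$ be the population and sample means of $b(\,\cdot\,,\al)$. A superscript $\lambda$ indicates that $\lambda\|\al\|_M^2$ is added. With $\xi_n=\xi(z_n)$,
\begin{equation}\label{eq:obj}
\alhat\ \text{ minimizes }\ B_N^\lambda(\al)+\frac1N\sum_{n=1}^N\langle\xi_n,\al\rangle .
\end{equation}
Since $\|\Phi(u;\al)\|\le\kappa_M(u)\|\al\|_M$, Lem.~\ref{lem:self} shows that
\begin{equation}\label{eq:lip}
\sqrt{b(z,\cdot)}\ \text{ is $\kappa(z)$-Lipschitz, where }\ \kappa(z)^2=\tfrac94s^{p-2}\kappa_M^2(u).
\end{equation}
In case (i) of the theorem, let $A(z)=0$. In case (ii), let $A(z)$ be the self-adjoint operator with $\langle\al,A(z)\al\rangle=\|\Phi(u;\al)\|^2$. In both cases,
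\begin{equation}\label{eq:A}
0\preceq A(z)\preceq\kappa(z)^2\quad\text{and}\quad\al\mapsto b(z,\al)-\langle\al,A(z)\al\rangle\ \text{ is convex}.
\end{equation}
Put $\sH=\lambda N+\sum_{n\le N}A(z_n)$ and $\|x\|_\sH^2=\langle x,\sH x\rangle$. The noise acts through
\[
V_1=\frac1N\Bigl\|\sum_{n=1}^N\xi_n\Bigr\|_{\sH^{-1}}^2\quad\text{and}\quad V_2=\frac kN\sum_{n=1}^N\one_{\{z_n\notin\cZ_0\}}\|\xi_n\|_{\sH^{-1}}^2 .
\]
Here $\cZ_0=\{z:\|\xi(z)\|_M^2>\frac Nk\E_z\|\xi\|_M^2\}$ in case (i) and $\cZ_0=\emptyset$ in case (ii). This set has probability at most $k/N$.

\subsection{Bounding the regularized empirical risk}\label{sec:emp}

\begin{proposition}[Regularized empirical risk bound]\label{prop:emp}
Under the hypotheses of Thm.~\ref{thm:main}, let $\beta=6\varrho+84\lambda R^2+12\mathsf n$. With probability at least $1-6\delta$, we have $B_N^\lambda(\alhat)\le\beta$ and $V_2\le\beta$.
\end{proposition}
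The proof combines the next two lemmas. The first truncates a Monte Carlo approximation of $\GH$ wherever the coefficient or the feature is large.

\begin{lemma}[Construction of approximator]\label{lem:approx}
Let $(\cR',\chi')$ be either $(\cR,\chi)$ or, for fixed data, $(\cR_N,\chi_N)$. Suppose that $\frac kM\Q_{k/M}[\chi'^2]\le\tau$. With probability at least $1-2\delta$ over the features, some $\al^\star\in\R^M$ satisfies
\[
\|\al^\star\|_M^2\le3R^2\quad\text{and}\quad\cR'(\Phi(\,\cdot\,;\al^\star))^{1/p}\le\cR'(\GH)^{1/p}+21s .
\]
Under \eqref{eq:cond}, it follows that
\begin{equation}\label{eq:approx}
\cR'(\Phi(\,\cdot\,;\al^\star))+s^p+\lambda\|\al^\star\|_M^2\le2\cR'(\GH)+28\lambda R^2 .
\end{equation}
\end{lemma}

\begin{lemma}[Noise error]\label{lem:noise}
With probability at least $1-2\delta$, we have $V_1\le4\mathsf n$ and $V_2\le12\mathsf n$.
\end{lemma}

\subsection{Bounding the generalization gap}\label{sec:gen}
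The additive gap is bounded in \cite{LN} uniformly over a ball. That step uses boundedness and costs $N^{-1/2}$ even without noise. We compare the two risks up to a constant factor, and only at $\alhat$. The comparison has exponential confidence although the features have only two moments.

\begin{proposition}[From empirical to population risk]\label{prop:gen}
Fix the features, and suppose that $16\frac kN\Q_{k/N}[\kappa^2]\le\lambda$. Let $\beta>0$ and $\al_\circ\in\R^M$ be independent of the data, with $B^\lambda(\al_\circ)\le\beta$. Then
\[
\Pr\bigl\{B_N^\lambda(\alhat)\le\beta,\ V_2\le\beta,\ B(\alhat)>1300\beta\bigr\}\le e^{-k}.
\]
\end{proposition}
To prove this, we draw $N+k$ samples and give each a random threshold. Consider the event that, after leaving out a given $k$-subset, the omitted points have losses above their thresholds while the retained points have losses well below theirs. Strong convexity allows this for at most one subset, so the event has probability at most $\binom{N+k}k^{-1}$. A large population risk together with a small empirical risk would make it more likely than that.

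\subsection{Combining the bounds}
Lem.~\ref{lem:approx}, applied to the population risk, supplies $\al_\circ$. Props.~\ref{prop:emp} and~\ref{prop:gen} then give $\cR(\widehat\Phi)\le1300\beta$. The probabilities are collected in \textbf{SM}~\ref{app:main}.

\section{Conclusion}\label{sec:conc}
Square-integrable features suffice for learning with the RFM, and their tail function determines the worst-case squared error of RF-RR up to constants at fixed confidence. Some questions remain. For heavy tails, and in Thm.~\ref{thm:main}(ii), our explicit bounds depend polynomially on $1/\delta$, and we do not claim that this is optimal. The capacity-dependent bounds of \cite{NM,Wang} have polylogarithmic dependence under their stronger assumptions. They also exploit smoothness $r>1$ and, in \cite{Wang}, embedding conditions, which we do not treat. For $p<2$ we prove optimality only in $M$, and losses of superquadratic growth are not covered.

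\newpage
\begin{center}\textbf{Supplementary Material}\end{center}
\appendix

\section{Concentration of measure}
We use the following standard facts for integrable $Y\ge0$.
\begin{enumerate}
\item[(Q1)] $\Pr\{Y>\Q_\eps[Y]\}\le\eps$. If $\Pr(E)\le\eps$, then $\E[Y\one_E]\le\eps\Q_\eps[Y]$.
\item[(Q2)] For $\delta\le1$ and $q\ge1$, we have $\E Y\le\Q_\delta[Y]\le(\E Y^q/\delta)^{1/q}$ and $\Q_\delta[Y]\le\log(\E e^Y/\delta)$.
\item[(Q3)] If $Y'$ is a conditional expectation of $Y$, or an average of possibly dependent copies of $Y$, then $\Q_\eps[Y']\le\Q_\eps[Y]$.
\end{enumerate}
The first two follow from the integral in \eqref{eq:Q}, the monotonicity of $Y^*$, and Jensen's inequality. The third is Jensen's inequality applied to the minimum in \eqref{eq:Q}.

Independent variables $Y_i\in[0,1]$ satisfy
\begin{equation}\label{eq:mgf}
\E\exp\Bigl(\sum_iY_i\Bigr)\le\exp\Bigl(2\sum_i\E Y_i\Bigr),
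\end{equation}
because $e^x\le1+2x$ on $[0,1]$. After rescaling, if $Y_1,\dots,Y_n$ are independent with values in $[0,mn/k]$ and means at most $m$, then
\begin{equation}\label{eq:chernoff}
\Pr\Bigl\{\frac1n\sum_iY_i>3m\Bigr\}\le e^{-k}\le\delta .
\end{equation}
We also use Freedman's inequality \cite{Fr}: a martingale started at zero, with increments bounded by $c$ and total conditional variance at most $w$, exceeds $\sqrt{2wk}+2ck/3$ with probability at most $e^{-k}$.

\section{Proofs for section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta$ be as in Prop.~\ref{prop:emp}. By Lems.~\ref{lem:tail} and~\ref{lem:approx}, the features have the following two properties with probability at least $1-3\delta$. First, by \eqref{eq:lip} and \eqref{eq:cond},
\[
16\tfrac kN\Q_{k/N}[\kappa^2]\le36s^{p-2}\tau\le\lambda .
\]
Second, since $\cR(\GH)\le\varrho$, some $\al_\circ$ depending only on the features has $B^\lambda(\al_\circ)\le2\varrho+28\lambda R^2\le\beta$. For such features, the event in Prop.~\ref{prop:gen} has conditional probability at most $\delta$. Prop.~\ref{prop:emp} fails with probability at most $6\delta$. Hence $\cR(\widehat\Phi)\le B(\alhat)\le1300\beta$ with probability at least $1-10\delta$.
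\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
(a) By \eqref{eq:Q}, $T(\eps)=\min_{a\ge0}\{a\eps+\E(X-a)_+\}$. The bounds on $\tau$ follow from (Q2) with $q=1$ and from $k\le1/\delta$. The other two bounds also follow from (Q2). For $\omega$, we use that the $\zeta_n$ are iid and centered given $\theta$.

(b) For the first claim take $a=1$. For the second take $a=\log(2L/k)$. Then $\E e^{(X-a)_+}\le1+k/L$, so (Q2) gives $\Q_\delta[\sum_i(X_i-a)_+]\le2k$.

(c) The scalar Bernstein inequality, applied given $\theta$, bounds the $L^{2k}$ norm of $\frac1N\sum_n\zeta_n$ by a constant times $\sigma(\sqrt{k/N}+k/N)$. Also $\E[\zeta^2\mid\theta]\lesssim\sigma^2$. Apply (Q2) with $q=k$ and use $\delta^{-1/k}\le e$.

(d) Apply \eqref{eq:mgf} and the last bound in (Q2) to $N\cR_N(\GH)/h$.
\end{proof}

\begin{proof}[Proofs of Corollary~\ref{cor:bdd} and Theorem~\ref{thm:well}]
In the corollary, $|\zeta|\le\|\eta\|$, $D(z,\GH(u))=\|\rho(u)\|^2$, and $k\le N$. Insert parts (b)--(d) of Prop.~\ref{prop:size} into Thm.~\ref{thm:main}(i). In Thm.~\ref{thm:well}, we have $\varrho=0$ and $\omega/\lambda\le R\sqrt\omega$, and \eqref{eq:well} follows from part (a).
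\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to obtain each of $T(k/M)$, $T(k/N)$, and $\sigma/\sqrt N$ on a separate problem. Let $g=\sqrt{X^*}$ on $(0,1)$, and let $e_1,e_2$ be the standard basis of $\R^2$. All input and parameter laws below are uniform. Put $\eps_n=1-(2\delta)^{1/n}$. Since $\delta\le1/8$, we have $\eps_n\gtrsim1\wedge(k/n)$, so concavity gives $T(\eps_n)\gtrsim T(k/n)$.

\emph{Features.} Let $\cX$ be a point and $\Theta=(0,1)$, and let there be no noise. Set $\phi(\theta)=g(\theta)e_1$ for $\theta\le\eps_M$, and $\phi(\theta)=g(\theta)e_2$ otherwise. The unit-norm coefficient $g\one_{(0,\eps_M]}/\sqrt{T(\eps_M)}$ represents $\cG=\sqrt{T(\eps_M)}\,e_1$. With probability $2\delta$, no $\theta_m$ lies in $(0,\eps_M]$. Every RFM is then a multiple of $e_2$, so $\|\cG-\widetilde\Phi\|^p\ge T(\eps_M)^{p/2}$. This also proves the last assertion of the theorem.

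\emph{Samples.} Let $\cX=(0,1)$ and $\Theta=\{\pm1\}$, again without noise. Set $\phi(u;\theta)=\theta g(u)e_1$ for $u\le\eps_N$, and $\phi(u;\theta)=g(u)e_1$ otherwise. The coefficients $\al(\theta)=\pm\theta$ represent $\cG_\pm=\pm g\one_{(0,\eps_N]}e_1$. With probability $2\delta$, no input lies in $(0,\eps_N]$, and the two targets give the same data. Their $L^2_\nu$ distance is $2\sqrt{T(\eps_N)}$. For one of them, the squared error is therefore at least $T(\eps_N)$ with probability at least $\delta$.

\emph{Noise.} We use Assouad's method. For $\sigma>0$ let $d=\lceil2\sqrt N/\sigma\rceil\le3\sqrt N/\sigma$. Take $\cX=\{1,\dots,d\}\times(0,1)$, $\Theta=\{\pm1\}^d$, and $\phi((j,x);\theta)=\theta^{(j)}g(x)e_1$. The noise is $N(0,\sigma^2)$ in the direction $e_1$. For $c\in\{\pm1\}^d$, the unit-norm coefficient $d^{-1/2}\sum_jc_j\theta^{(j)}$ represents $\cG_c(j,x)=d^{-1/2}c_jg(x)e_1$.

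If $c$ and $c'$ differ in one sign, the laws of the observations have Kullback--Leibler divergence $2N/(d\sigma)^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Estimate $c_j$ by the sign of $\int\langle\widetilde\Phi(j,x),e_1\rangle g(x)\,dx$, breaking ties arbitrarily. For uniform $c$, the fraction $f$ of wrong signs has mean at least $1/4$. Hence, for some $c$, we have $f\ge1/8$ with probability at least $1/8$. Since $\int g^2=1$, Cauchy--Schwarz gives $\cR(\widetilde\Phi)\ge f/d$, which is at least $\sigma/(24\sqrt N)$ on this event.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Fix $\delta$, choose $\GH$ with $\cR(\GH)\le\delta^2$, and let $R=\|\GH\|_\cH+1$. By Prop.~\ref{prop:size}(a), condition \eqref{eq:cond} holds eventually. Since $T(1/L)\ge\E X/N$, we also have $\lambda N\to\infty$. The right side of \eqref{eq:main} therefore has limit superior at most $C\delta$, and $\delta$ is arbitrary.
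\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Write $\cG=\cK^{r/2}F$ and take $\GH=\cK(\cK+\lambda)^{-1}\cG$. The spectral theorem gives
\[
\|\cG-\GH\|_{L^2_\nu}^2+\lambda\|\GH\|_\cH^2=\lambda\langle\cG,(\cK+\lambda)^{-1}\cG\rangle\le\lambda^r\|F\|_{L^2_\nu}^2 .
\]
By Thm.~\ref{thm:main}(ii) and Prop.~\ref{prop:size}(a), the error is $O(\lambda^r+\lambda^{-\gamma}/N)$. Now insert the value of $\lambda$.
\end{proof}

\section{Proofs for section~\ref{sec:proof}}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
Let $\psi$ be the restriction of $D(z,\cdot)+s^p$ to a line traversed at unit speed. It is convex, is at least $s^p$, and satisfies \eqref{eq:smooth}. Hence $\psi(x\pm h)-\psi(x)\le\psi(x)+2h^p$ for $h>0$. Convexity and the choice $h=\psi(x)^{1/p}$ give $|\psi'|\le3\psi^{1-1/p}$ almost everywhere. Therefore $|(\sqrt\psi)'|\le\frac32\psi^{1/2-1/p}\le\frac32s^{p/2-1}$ and $|(\psi^{1/p})'|\le3$. Let $s\to0$ for the first claim.
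\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $a$ attain the minimum in \eqref{eq:tau}, and write $\tau=ak/L+q$. By \eqref{eq:Q}, Jensen's inequality, and (Q2),
\[
\tfrac kM\Q_{k/M}[\chi^2]\le ak/M+\E(X-a)_+\le\tau .
\]
In the same way, $\frac kM\Q_{k/M}[\chi_N^2]\le ak/L+Y$, where $Y=\frac1N\sum_n\E_\theta(X(u_n,\theta)-a)_+$. Take an independent uniform permutation $\pi$ of $\{1,\dots,N\}$ and fresh iid $\theta_i'\sim\mu$. Then $Y$ is the conditional expectation, given the inputs, of
\[
\frac1L\sum_{i=1}^L\bigl(X(u_{\pi(i)},\theta_i')-a\bigr)_+ .
\]
This average has the law of the one in \eqref{eq:tau}. By (Q3) and (Q1), $Y\le q$ with probability at least $1-\delta$. Exchanging the roles of $u$ and $\theta$ proves the claim for $\kappa_M$.
\end{proof}

\subsection{Proofs for subsection~\ref{sec:emp}: Bounding the regularized empirical risk}

\begin{proof}[Proof of Proposition~\ref{prop:emp}]
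By \eqref{eq:A}, the function $B_N^\lambda-\frac1N\|\cdot\|_\sH^2$ is convex. Since $B_N^\lambda$ is nonnegative at the midpoint of $\alhat$ and any $\al$,
\[
\tfrac1N\|\alhat-\al\|_\sH^2\le2\bigl(B_N^\lambda(\alhat)+B_N^\lambda(\al)\bigr).
\]
By \eqref{eq:obj} and the Cauchy--Schwarz inequality,
\[
B_N^\lambda(\alhat)-B_N^\lambda(\al)\le\sqrt{2V_1\bigl(B_N^\lambda(\alhat)+B_N^\lambda(\al)\bigr)}\le V_1+\tfrac12\bigl(B_N^\lambda(\alhat)+B_N^\lambda(\al)\bigr).
\]
Thus $B_N^\lambda(\alhat)\le3B_N^\lambda(\al)+2V_1$ for every $\al$. With probability at least $1-2\delta$, the data satisfy both $\cR_N(\GH)\le\varrho$ and the bound on $\chi_N$ in Lem.~\ref{lem:tail}. Given such data, Lem.~\ref{lem:approx} provides $\al^\star$ with $B_N^\lambda(\al^\star)\le2\varrho+28\lambda R^2$, except with probability $2\delta$. Lem.~\ref{lem:noise} and a union bound finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
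Let $\nu'$ be $\nu$ or the empirical input law, as appropriate. Norms of maps in this proof are in $L^2_{\nu'}(\cX;\cY)$, so $\|\phi(\,\cdot\,;\theta)\|=\chi'(\theta)$. By Lem.~\ref{lem:self}, Minkowski's inequality, and $p\le2$, the functional $\Psi=(\cR')^{1/p}$ is $3$-Lipschitz.

Put $\eps=k/M$, and let $\al_\cH$ represent $\GH$ with $\E\al_\cH^2\le R^2$. Define
\[
\bar\al=\al_\cH\one_{\{\al_\cH^2\le R^2/\eps,\ \chi'^2\le\tau/\eps\}},\qquad\al_m^\star=\bar\al(\theta_m),\qquad Z_m=\al_m^\star\phi(\,\cdot\,;\theta_m).
\]
Then $\Phi(\,\cdot\,;\al^\star)$ is the average $\bar Z$ of the $Z_m$. By \eqref{eq:chernoff}, $\|\al^\star\|_M^2\le3R^2$ with probability at least $1-\delta$.

Each of the two discarded sets has $\mu$-measure at most $\eps$. By (Q1) and Cauchy--Schwarz,
\[
\|\GH-\E Z_1\|\le\sqrt2\,s,\qquad\|Z_1\|\le s/\eps,\qquad\E\|Z_1\|^2\le s^2/\eps .
\]
We claim that $\E\Psi(\bar Z)\le\Psi(\E Z_1)+3s$. If $\cY$ is a Hilbert space, this follows from $\E\|\bar Z-\E Z_1\|^2\le s^2/k$. Otherwise $p=2$. For a fixed map $F$ and a centered random map $W$, inequality \eqref{eq:smooth} and Jensen's inequality give
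\[
\E\cR'(F+W)\le2\cR'(F)-\E\cR'(F-W)+2\E\|W\|^2\le\cR'(F)+2\E\|W\|^2 .
\]
Adding the terms $W=(Z_m-\E Z_m)/M$ one at a time yields $\E\cR'(\bar Z)\le\cR'(\E Z_1)+8s^2/k$, which proves the claim.

As in Yurinskii's argument \cite{Yu}, the $m$-th increment of the Doob martingale of $\Psi(\bar Z)$ is at most $\frac3M(\|Z_m\|+\E\|Z_1\|)$ in absolute value. The increments are thus bounded by $6s/k$, and the total conditional variance is at most $36s^2/k$. Freedman's inequality gives $\Psi(\bar Z)\le\E\Psi(\bar Z)+13s$ with probability at least $1-\delta$. Since $3\sqrt2+3+13\le21$, the first assertion follows. The left side of \eqref{eq:approx} is then at most $2\cR'(\GH)+883s^p+3\lambda R^2$, and $s^p\le\lambda R^2/36$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
In case (i), $\sH=\lambda N$. The variable
\[
\frac14\Bigl(\Bigl\|\frac1N\sum_n\xi_n\Bigr\|_M^2+\frac kN\E_z\|\xi\|_M^2\Bigr)
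\]
is an average over $m$ of copies of the variable that defines $\omega$. By (Q3) and (Q1), it is at most $\omega$ with probability at least $1-\delta$. On this event, $V_1\le4\omega/\lambda$. Given the features, \eqref{eq:chernoff} shows that $V_2\le\frac{3k}{\lambda N}\E_z\|\xi\|_M^2$ with probability at least $1-\delta$. On both events, $V_2\le12\omega/\lambda$.

In case (ii), condition on the inputs and the features. The $\xi_n$ are then independent and centered, with covariances at most $4\sigma^2A(z_n)$. Both $V_1$ and $V_2/k$ therefore have conditional mean at most
\[
\frac{4\sigma^2}N\,h\Bigl(\frac1N\sum_nA(z_n)\Bigr),\qquad\text{where }h(S)=\tr\bigl(S(S+\lambda)^{-1}\bigr).
\]
The functional $h$ is concave on positive trace-class operators. The operator $\E_zA(z)$ has the same nonzero eigenvalues as $\frac1M\sum_m\phi(\,\cdot\,;\theta_m)\otimes\phi(\,\cdot\,;\theta_m)$, whose mean is $\cK$. Jensen's inequality, first in the inputs and then in the features, gives $\E h(\frac1N\sum_nA(z_n))\le\cN(\lambda)$. By Markov's inequality, each of $V_1$ and $V_2$ exceeds $4\mathsf n$ with probability at most $\delta$.
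\end{proof}

\subsection{Proof for subsection~\ref{sec:gen}: Bounding the generalization gap}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
Put $\eps=k/N$. Call a point $z$ \emph{regular} if
\[
\kappa(z)^2\le\frac\lambda{16\eps},\qquad b(z,\al_\circ)\le\frac\beta\eps,\qquad z\notin\cZ_0 .
\]
Each condition fails with probability at most $\eps$. Let $U$ be an exponential variable with mean $\beta/\eps$, independent of $z$, and define
\[
P(\al)=\Pr\{z\text{ is regular and }U<b(z,\al)\}.
\]

\emph{Step 1: a large risk makes $P$ large.} Let $\lambda\|\al\|_M^2\le\beta$. Then $\|\al-\al_\circ\|_M^2\le4\beta/\lambda$, and \eqref{eq:lip} gives
\[
b(z,\al)\le2b(z,\al_\circ)+8\kappa(z)^2\beta/\lambda .
\]
By (Q1), the integral of $\kappa^2$ over the irregular points is at most $3\lambda/16$. These points therefore contribute at most $2\beta+\frac32\beta$ to $B(\al)$. At regular points, $b(z,\al)\le\frac52\beta/\eps$. Since $1-e^{-x}\ge x/3$ on $[0,\frac52]$, we obtain $P(\al)\ge\frac\eps{3\beta}(B(\al)-\frac72\beta)$. In particular,
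\begin{equation}\label{eq:step1}
\lambda\|\al\|_M^2\le\beta\ \text{ and }\ B(\al)>1300\beta\quad\Longrightarrow\quad P(\al)\ge e^6\eps .
\end{equation}

\emph{Step 2: disjoint events.} Extend the data to iid copies $(z_j,U_j)$ of $(z,U)$, $j\le N+k$. Write $b_j=b(z_j,\cdot)$ and $f_j=b_j+\langle\xi_j,\cdot\rangle$, and let $\bar\sH=\lambda N+\sum_{j\le N+k}A(z_j)$. For each $I\subset\{1,\dots,N+k\}$ of size $k$, let $\al_I$ minimize
\[
J_I(\al)=\sum_{j\notin I}f_j(\al)+\lambda N\|\al\|_M^2 .
\]
Let $E_I$ be the event that
\begin{enumerate}
\item[(a)] for every $j\in I$, the point $z_j$ is regular and $U_j<b_j(\al_I)$;
\item[(b)] for every $j\notin I$ with $z_j$ regular, $U_j\ge4b_j(\al_I)+k\|\xi_j\|_{\bar\sH^{-1}}^2$.
\end{enumerate}
We show that these events are pairwise disjoint. Suppose that $E_I$ and $E_{I'}$ both occur with $I\ne I'$. Write $\al=\al_I$, $\al'=\al_{I'}$, and $r=\|\al-\al'\|_{\bar\sH}$. For $j\in I\setminus I'$, condition (a) for $I$ and condition (b) for $I'$ give
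\begin{equation}\label{eq:margin}
4b_j(\al')+k\|\xi_j\|_{\bar\sH^{-1}}^2<b_j(\al).
\end{equation}
In particular, $r>0$. By \eqref{eq:margin}, \eqref{eq:lip}, regularity, and $\bar\sH\succeq\lambda N$,
\[
\tfrac12\sqrt{b_j(\al)}\le\sqrt{b_j(\al)}-\sqrt{b_j(\al')}\le\sqrt{\frac{\lambda N}{16k}}\,\|\al-\al'\|_M\le\frac r{4\sqrt k}.
\]
So $b_j(\al)\le r^2/(4k)$, and then \eqref{eq:margin} gives $\|\xi_j\|_{\bar\sH^{-1}}\le r/(2k)$. Consequently,
\[
f_j(\al)-f_j(\al')\le b_j(\al)+r\|\xi_j\|_{\bar\sH^{-1}}\le\frac{3r^2}{4k}.
\]
For $j\in I'\setminus I$, the same bound holds with $\al$ and $\al'$ exchanged.

All points indexed by $I$ are regular, so $\sum_{j\in I}A(z_j)\preceq\lambda N/16\preceq\bar\sH/16$. By \eqref{eq:A}, the function $J_I-\frac{15}{16}\|\cdot\|_{\bar\sH}^2$ is convex, and the same is true for $I'$. Since $\al$ and $\al'$ are the minimizers,
\begin{align*}
\tfrac{15}8r^2&\le J_I(\al')-J_I(\al)+J_{I'}(\al)-J_{I'}(\al')\\
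&=\sum_{j\in I\setminus I'}\bigl(f_j(\al)-f_j(\al')\bigr)+\sum_{j\in I'\setminus I}\bigl(f_j(\al')-f_j(\al)\bigr)\le\tfrac32r^2 .
\end{align*}
This contradicts $r>0$. The events $E_I$ are thus disjoint, and they are equally likely by exchangeability. Hence
\begin{equation}\label{eq:count}
\Pr(E_I)\le\binom{N+k}k^{-1}\le\eps^k .
\end{equation}

\emph{Step 3: conclusion.} Take $I=\{N+1,\dots,N+k\}$, so that $\al_I=\alhat$. Since $\bar\sH\succeq\sH$, condition (b) is implied by the same condition with $\sH$ in place of $\bar\sH$. Given $z_1,\dots,z_N$, this stronger condition depends only on $U_1,\dots,U_N$ and is independent of (a). Regular points lie outside $\cZ_0$, so
\[
\Pr(E_I\mid z_1,\dots,z_N)\ge P(\alhat)^k\exp\Bigl(-\frac k\beta\bigl(4B_N(\alhat)+V_2\bigr)\Bigr).
\]
Let $E$ be the event in the statement of the proposition. On $E$, implication \eqref{eq:step1} shows that the right side is at least $(e^6\eps)^ke^{-5k}=e^k\eps^k$. Taking expectations and using \eqref{eq:count} gives $\Pr(E)\le e^{-k}$.
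\end{proof}

\end{document}
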